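# Will Your Language Model Always Be a Poor Implicit Reward Model?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model induces an *implicit reward model (IM-RM)* through its log probabilities. Razin et al. (2025a) traced the weak generalization of IM-RMs to token-level cues. With fixed hidden representations and one-token responses, they proved that an IM-RM stays at chance on unseen tokens forever. We ask whether an IM-RM that can fit its training set by such cues ever goes on to learn from the hidden representations. We prove that it does once responses have two or more tokens. For linearly independent representations and almost every initialization, gradient descent converges in direction to the solution of a convex program, and the language model collapses onto a single token after each rejected prefix that contributes to this solution. On all but a few unseen tokens, the IM-RM then acts as an *explicit* reward model with a concave, piecewise linear head. If chosen and rejected prefixes form two positively correlated clusters, this head ranks responses of equal length correctly, even when the first token gives away every training label. For other representations the known gap is reversed: the IM-RM becomes perfectly accurate on unseen tokens while every linear head stays at chance.

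## 1 Introduction

There are two standard ways to turn a language model into a reward model. An *explicit reward model (EX-RM)* places a linear head on its hidden representations (Ouyang et al., 2022). An *implicit reward model (IM-RM)* uses its log probabilities (Rafailov et al., 2023). IM-RMs are often the less accurate of the two (Lin et al., 2024), and Razin et al. (2025a) attributed this to their reliance on the particular tokens in a response. Their Theorem 2 fixes the hidden representations and takes responses of length one. In that setting an EX-RM can generalize to unseen tokens, but an IM-RM cannot, however good the representations are and however long it is trained.

This leaves a basic question open. *Does an IM-RM that can fit the data by token-level cues ever learn to read its hidden representations?* One might expect not, since nothing pushes it to prefer one unseen token over another. A one-step analysis cannot decide the matter, and for longer responses the loss is no longer convex.

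We show that the answer is yes, and that the learning happens in the softmax normalizer. After the first position, the normalizer depends on the hidden representation of the response so far, but not on the token that comes next. It can therefore penalize a response whose tokens were never seen.

We first determine the limit of gradient descent for responses of any length (Section 3). After each rejected prefix that contributes to the limit, all probability moves to one token, which we call a *sink*. Given the sinks, the limit solves a convex max-margin problem. On the remaining unseen tokens, the reward becomes a sum of values of one concave function of the hidden representations.

We then ask whether this function ranks correctly (Section 4). For two positively correlated clusters it does, for any cluster separation, any sinks, and as little as one training example. For negatively correlated clusters it can fail permanently. Finally, we give a setting in which the IM-RM generalizes to unseen tokens and no EX-RM does.

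## 2 Preliminaries

We use the model of Razin et al. (2025a). Let $\mathcal V$ be a finite vocabulary. Each token sequence $c$ has a hidden representation $h_c\in\mathbb R^D$, and an unembedding matrix $U\in\mathbb R^{|\mathcal V|\times D}$ defines
$$\pi_U(y|x)=\prod_{k=1}^{|y|}\operatorname{softmax}(Uh_{x,y_{<k}})_{y_k}.$$
We write $e_v$ for the basis vector of a token $v$. The space $\mathbb R^{|\mathcal V|\times D}$ carries the Frobenius inner product.

### 2.1 Reward Models and Accuracy

**Reward models.** An EX-RM with head $u\in\mathbb R^D$ assigns the reward $\langle u,h_{x,y}\rangle$. An IM-RM assigns
$$r_U(x,y)=\beta\ln\frac{\pi_U(y|x)}{\pi_{\rm ref}(y|x)},$$
where $\beta>0$ and $\pi_{\rm ref}$ is a fixed reference with positive probabilities.

**Training.** The training set consists of triples $(x_i,y_i^+,y_i^-)$, $i=1,\dots,n$, each with a prompt, a chosen response, and a rejected response. With $\sigma$ the sigmoid, we run gradient descent $U(t+1)=U(t)-\eta\nabla\mathcal L(U(t))$ on
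$$\mathcal L(U)=-\frac1n\sum_{i=1}^n\ln\sigma\big(r_U(x_i,y_i^+)-r_U(x_i,y_i^-)\big).$$

**Accuracy.** The accuracy on a finite set of triples is the fraction in which the chosen response gets the larger reward. Ties count one half.

### 2.2 Contexts and Assumptions

Let $\mathcal C_i^\pm$ consist of the prefixes $(x_i,y^\pm_{i,<k})$ for $2\le k\le|y_i^\pm|$, and let $\mathcal C^\pm=\bigcup_i\mathcal C_i^\pm$. For such a prefix $c$, let $y_c$ be the token that follows it. The *training contexts* are these prefixes together with the prompts.

Let $N$ be the total length of the training responses, $T$ the length of the longest one, and $B$ the largest norm $\|h_c\|$ of a training context. Put $d_i=e_{y^+_{i,1}}-e_{y^-_{i,1}}$.

**Assumption 1.** The hidden representations do not change during training.

**Assumption 2.** The two responses in each example have different first tokens, and the representations of the $N-n$ training contexts are linearly independent.

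Assumption 1 is that of Razin et al. (2025a). Regarding Assumption 2, a prefix shared by both responses can be moved into the prompt without changing the loss. Independence holds for generic representations when $D\ge N$.

Our results hold for every reference and Lebesgue-almost every $U(0)$. In particular, they hold almost surely if training starts at the reference's own unembedding matrix plus arbitrarily small Gaussian noise.

## 3 Theory: An IM-RM Converges to an Explicit Reward Model With a Concave Head

A *sink assignment* is a map $s:\mathcal C^-\to\mathcal V$, and its values are the *sinks*. For a matrix $W$, define
$$g_i^s(W)=\langle d_i,Wh_{x_i}\rangle+\sum_{c\in\mathcal C_i^+}\Big[(Wh_c)_{y_c}-\max_v(Wh_c)_v\Big]+\sum_{c\in\mathcal C_i^-}\Big[(Wh_c)_{s(c)}-(Wh_c)_{y_c}\Big],$$
and let
$$W^s=\operatorname{argmin}_W\|W\|^2\quad\text{s.t.}\quad g_i^s(W)\ge1\ \text{ for all } i.\tag{1}$$
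Each $g_i^s$ is concave, and Assumption 2 makes the constraints feasible. So (1) is a convex program with a unique solution.

Call a token *fresh* if it is not a sink and occurs in no training response. There are fewer than $N$ sinks, however large the vocabulary is.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $0<\eta<1/\big(\beta TB^2(2\beta T+1)\big)$. For almost every $U(0)$ there is a sink assignment $s$ such that $W^*=W^s$ has the following properties.*

- ***Gradient descent converges in direction:*** *$\mathcal L(U(t))\to0$ and $\beta U(t)/\ln t\to W^*$. Moreover,*
$$W^*=\sum_i\alpha_i\Big(d_ih_{x_i}^\top+\sum_{c\in\mathcal C_i^+}(e_{y_c}-q_c)h_c^\top+\sum_{c\in\mathcal C_i^-}(e_{s(c)}-e_{y_c})h_c^\top\Big),\tag{2}$$
*where the $\alpha_i\ge0$ are not all zero and each $q_c$ is a distribution supported on the largest entries of $W^*h_c$.*

- ***The language model collapses after rejected prefixes:*** *Each $s(c)$ indexes a largest entry of $W^*h_c$. If $\alpha_i>0$, then $\pi_{U(t)}(s(c)\,|\,c)\to1$ for every $c\in\mathcal C_i^-$.*

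- ***On fresh tokens, only hidden representations matter:*** *For every prompt $x$ and every response $y$ made of fresh tokens,*
$$\lim_{t\to\infty}\frac{r_{U(t)}(x,y)}{\ln t}=-\sum_{k=1}^{|y|}\Phi(h_{x,y_{<k}}),\qquad\text{where }\Phi(h)=\max_v(W^*h)_v\ge0.\tag{3}$$

*Conversely, let $s$ be any sink assignment such that $s(c)$ indexes the unique largest entry of $W^sh_c$ for all $c\in\mathcal C^-$. Then $\beta U(t)/\ln t\to W^s$ for a nonempty open set of initializations.*

*Proof sketch (full proof in Appendix A.1).* After a change of time, gradient descent follows a gradient flow up to a square-integrable error. A monotonicity formula shows that the direction converges. Applying the same formula to the remainder shows that the velocity converges too. By linear independence, so do the relevant next-token distributions and the normalized Hessian. If two tokens keep sharing probability after a rejected prefix, the limiting Hessian has an unstable direction. Only a null set of initializations can lead to such a limit. ∎

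The right side of (3) is an explicit reward model. It applies the head $-\Phi$ to the representation of each prefix and adds the results. The term $k=1$ is the same for all responses to a prompt, which is why the head is invisible when responses have length one.

Up to ties, Theorem 1 lists exactly the limits that are reached with positive probability. The words "almost every" cannot be removed. If the representations are orthogonal, $|\mathcal V|\ge3$, and $U(0)=0$, then all tokens other than $y_c$ remain tied for the lead after a rejected prefix $c$.

## 4 Theory: IM-RMs Eventually Generalize to Unseen Tokens

### 4.1 Clustered Representations Overcome a Perfect Token-Level Cue

Nothing in (1) requires $\Phi$ to be larger on rejected prefixes than on chosen ones. The constraints can be met using the first tokens alone. We consider training sets in which this shortcut is as tempting as possible.

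**Assumption 3.** All training responses have at least two tokens. A token that opens a chosen response appears in the training responses only in that role.

The remaining tokens are arbitrary. They may repeat, and they may be shared between chosen and rejected responses.

For $2\le k\le|y|$, call the prefix $(x,y_{<k})$ *good* if $y$ is a chosen response and *bad* if it is a rejected one. This applies in both training and evaluation. Prompts are neither good nor bad, and evaluation prefixes count as distinct from training contexts.

**Definition 1.** Fix $w_0,w_+,w_-,w_1>0$. The training set is *$\varepsilon$-clustered* if all training contexts $c,c'$ satisfy
$$\Big|\langle h_c,h_{c'}\rangle-w_0-w_+\mathbb 1[c,c'\text{ good}]-w_-\mathbb 1[c,c'\text{ bad}]-w_1\mathbb 1[c=c']\Big|\le\varepsilon .$$
An evaluation set is *$\varepsilon$-clustered* if the same holds whenever $c$ is a training context and $c'$ is one of its good or bad prefixes.

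The standard example uses orthogonal vectors $\mu_0,\mu_+,\mu_-$ of squared norms $w_0,w_+,w_-$. Prompts have mean $\mu_0$, good prefixes have mean $\mu_0+\mu_+$, and bad prefixes have mean $\mu_0+\mu_-$. Each receives independent $\mathcal N(0,w_1I/D)$ noise. Definition 1 then holds with high probability once $D$ exceeds $\varepsilon^{-2}$ by a logarithmic factor.

**Theorem 2.** *For all $w_0,w_+,w_-,w_1>0$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0/N^3$ and let $\eta$ be as in Theorem 1. Suppose Assumptions 1 and 3 hold and the training set is $\varepsilon$-clustered. Then Assumption 2 holds.*

*Moreover, for almost every $U(0)$, the following is true of every finite $\varepsilon$-clustered evaluation set whose responses consist of fresh tokens and satisfy $|y^-|\ge\max\{2,|y^+|\}$: the accuracy of $r_{U(t)}$ equals $1$ for all sufficiently large $t$.*

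*Proof sketch (full proof in Appendix A.2).* Let $v$ have the largest logit at the center of the good cluster. Equation (2) forces every chosen prefix to push the logit of $v$ down or leave it unchanged, even a prefix that is followed by $v$. The rejected prefixes cannot push it down in total: either $v$ never follows them, or they are the only possible source of its lead. So $v$ has at least as large a logit on the bad cluster. A second estimate shows that the gap is strictly positive. ∎

The constant $\varepsilon_0$ does not depend on the vocabulary, the tokens, $\beta$, or the reference. The cluster signals $w_\pm$ may be arbitrarily weak compared with the noise $w_1$.

The positive inner product between the two cluster centers does matter.

**Proposition 1.** *Let $\bar h_+,\bar h_-$ be unit vectors with $\langle\bar h_+,\bar h_-\rangle<0$, and let $|\mathcal V|$ and $D$ be large enough. There is a training set satisfying Assumptions 2 and 3 with the following properties.*

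- *Its good and bad prefixes are represented by $\bar h_+$ and $\bar h_-$, respectively, plus noise vectors orthogonal to all other vectors in the construction.*
- *From a nonempty open set of initializations, the IM-RM eventually misranks every evaluation pair that is represented in the same way and whose responses have equal length at least two and consist of fresh tokens.*

Proposition 1 follows from the converse in Theorem 1; see Appendix A.3.

### 4.2 The Generalization Gap Can Be Reversed

Razin et al. (2025a) asked whether there are cases in which IM-RMs consistently beat EX-RMs. Because the head $-\Phi$ is not linear, there are, even on unseen tokens. An IM-RM can penalize the presence of a feature regardless of its sign, which a linear head cannot do.

**Theorem 3.** *Let $S_+,S_-\subset\mathbb R^D$ be orthogonal subspaces of dimension at least $N$, and fix a finite evaluation set. Suppose that:*

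- *all responses have at least two tokens, and the two responses in each training example have different first tokens;*
- *the training prompts have nonzero representations that are orthogonal to each other and to $S_\pm$;*
- *in training and evaluation, the nonempty prefixes of chosen (rejected) responses, including complete responses, have independent standard Gaussian representations in $S_+$ (in $S_-$).*

*Then, under Assumption 1 and with $\eta$ as in Theorem 1, the following hold.*

- ***Every EX-RM is at chance:*** *Any head $u$ computed from the training set has expected evaluation accuracy $1/2$.*
- ***The IM-RM generalizes:*** *Almost surely, for almost every $U(0)$, the IM-RM eventually ranks correctly every evaluation pair made of fresh tokens, whatever the lengths of its responses.*

*Proof sketch (full proof in Appendix A.4).* The first claim follows by symmetry. For the second, (2) implies that $W^*$ vanishes on $S_+$, and the dynamics prevent it from vanishing on $S_-$. So $\Phi$ is zero on good prefixes and almost surely positive on bad ones. ∎

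## 5 Related Work

**Generalization of IM-RMs.** The closest work is Razin et al. (2025a), whose model we adopt. They compute the effect of one gradient step for responses of any length, and analyze all of training for length one. Our results show that the permanent failure they prove depends on that length. Im and Li (2025) give guarantees for new prompts paired with responses seen in training. Shi et al. (2025) compare explicit reward learning with direct preference optimization in terms of misspecification and sample complexity. Zhang et al. (2026) observe that the implicit parameterization memorizes random labels that a linear head does not fit. To our knowledge, the limit of multi-token IM-RM training and its accuracy on unseen tokens had not been determined.

**Where the probability goes.** Razin et al. (2025b) study how preference training can lower the likelihood of chosen responses. Ren and Sutherland (2025) identify a *squeezing effect*: a gradient step against one token moves probability toward the most likely alternative. The collapse in Theorem 1 is a long-run form of their effect. We prove it for the coupled dynamics of all prefixes and determine what it does to generalization.

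**Implicit bias of gradient descent.** Margin maximization is known for linear models (Soudry et al., 2018), homogeneous networks (Lyu and Li, 2020; Ji and Telgarsky, 2020), and nearly homogeneous networks (Cai et al., 2025). In the nonconvex case these results give first-order conditions, which need not imply local optimality (Vardi et al., 2022). Here such conditions would allow every unseen token to be a sink, so they do not suffice.

Our monotonicity formula is in the spirit of the smoothed margin of Lyu and Li (2020). Our instability argument adapts the stable manifold approach of Lee et al. (2016) to diverging iterates. Frei et al. (2023) derive generalization from optimality conditions for leaky ReLU networks. The function $\Phi$ is a maxout unit (Goodfellow et al., 2013), and fixing maximizers to obtain a convex program is familiar from latent SVMs (Felzenszwalb et al., 2010).

## 6 Conclusion

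For responses of more than one token, the softmax normalizer gives an IM-RM a head on its hidden representations, and gradient descent trains this head. We characterized its limit. We then showed that it is correct for positively correlated clusters, can be wrong for negatively correlated ones, and can succeed where every linear head fails. Poor accuracy on unseen tokens is therefore not inherent in the implicit parameterization.

### 6.1 Limitations and Future Work

**Training time.** The head emerges on the scale $\ln t$, and we do not bound the time at which it takes over. Our results are therefore compatible with the experiments of Razin et al. (2025a), which train all parameters with Adam for a limited time. We ran no experiments.

**Assumptions.** We fix the representations and require them to be linearly independent. Theorem 2 also needs nearly orthogonal noise. We perturb the initialization independently of the reference, whereas Razin et al. (2025a) take the two to be equal.

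**Seen tokens and length.** Tokens that occur in training contribute further terms to (3), so token-level cues persist for them. The sum in (3) also favors short responses, which is why Theorem 2 has a length condition.

## References

- Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. L. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. ICML, 2025.
- P. Felzenszwalb, R. Girshick, D. McAllester, D. Ramanan. Object detection with discriminatively trained part-based models. IEEE TPAMI, 2010.
- S. Frei, G. Vardi, P. L. Bartlett, N. Srebro. Benign overfitting in linear classifiers and leaky ReLU networks from KKT conditions for margin maximization. COLT, 2023.
- I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, Y. Bengio. Maxout networks. ICML, 2013.
- S. Im, S. Li. Can DPO learn diverse human values? A theoretical scaling law. NeurIPS, 2025.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
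- J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
- Y. Lin et al. On the limited generalization capability of the implicit reward model induced by direct preference optimization. Findings of EMNLP, 2024.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- L. Ouyang et al. Training language models to follow instructions with human feedback. NeurIPS, 2022.
- R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.
- N. Razin, Y. Lin, J. Yao, S. Arora. Why is your language model a poor implicit reward model? arXiv:2507.07981, 2025a.
- N. Razin, S. Malladi, A. Bhaskar, D. Chen, S. Arora, B. Hanin. Unintentional unalignment: Likelihood displacement in direct preference optimization. ICLR, 2025b.
- Y. Ren, D. J. Sutherland. Learning dynamics of LLM finetuning. ICLR, 2025.
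- R. Shi, M. Song, R. Zhou, Z. Zhang, M. Fazel, S. S. Du. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770, 2025.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR, 2018.
- G. Vardi, O. Shamir, N. Srebro. On margin maximization in linear and ReLU networks. NeurIPS, 2022.
- W. Zhang, W. Zhou, H. Cai, Z. Qi. Towards bridging the gap between offline and iterative alignment via preference distillation. arXiv:2609.06893, 2026.

## A Deferred Proofs

### A.1 Proof of Theorem 1

Here $C$ denotes constants that do not depend on time or on the initialization. Let
$$f_i(U)=r_U(x_i,y_i^+)-r_U(x_i,y_i^-),\qquad q_c(U)=\operatorname{softmax}(Uh_c).$$
The normalizer at the prompt cancels in $f_i$. Hence $\nabla f_i(U)=\beta G_i(q(U))$, where
$$G_i(q)=d_ih_{x_i}^\top+\sum_{c\in\mathcal C_i^+}(e_{y_c}-q_c)h_c^\top+\sum_{c\in\mathcal C_i^-}(q_c-e_{y_c})h_c^\top .$$
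Let $g_i$ be $g_i^s$ with each $(Wh_c)_{s(c)}$ replaced by $\max_v(Wh_c)_v$. It is positively homogeneous, and $|f_i-\beta g_i|\le C$. If every $q_c$ is supported on the largest entries of $Wh_c$, then $\langle G_i(q),W\rangle=g_i(W)$.

By Assumption 2 there are vectors $a_c$ with $\langle a_c,h_{c'}\rangle=\mathbb 1[c=c']$ for all training contexts. Put $Y_i=d_ia_{x_i}^\top/(2\beta)$ and $Y=\sum_iY_i$. Then
$$f_j(U+\gamma Y_i)=f_j(U)+\gamma\,\mathbb 1[i=j]\qquad\text{for all }\gamma\in\mathbb R.\tag{4}$$

Define the following functions of $U$:
$$F=-\ln\Big(\frac1n\sum_ie^{-f_i}\Big),\qquad p=\operatorname{softmax}(-f),\qquad\delta=\eta e^{-F},$$
$$\nu=\sum_ip_i\sigma(f_i)\nabla f_i,\qquad M=\sum_ip_i\big(\sigma(f_i)\nabla^2f_i-\sigma(f_i)^2\,\nabla f_i\otimes\nabla f_i\big).$$
The gradient descent map is $\Gamma(U)=U+\delta\nu$, and its Jacobian is $I+\delta M$. Also $\nabla F=\sum_ip_i\nabla f_i$. The functions $\nabla F$, $\nu$ and $M$ are polynomials in $p$, $q$ and the $\sigma(f_i)$, so they are bounded and Lipschitz.

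For any vector $z$, the difference $\ln\sum_ve^{z_v}-\langle\operatorname{softmax}(z),z\rangle$ is an entropy, and so is bounded. Applying this to each normalizer and to the sum defining $F$ gives a constant $K$ with
$$\langle\nabla F(U),U\rangle\ge F(U)-K\qquad\text{for all }U.\tag{5}$$

**Step 1: The loss vanishes and the iterates follow a flow.** We have $\|\nabla f_i\|\le2\sqrt2\,\beta TB$ and $\|\nabla^2f_i\|\le\beta TB^2$. Thus $\|\nabla^2\mathcal L\|\le\beta TB^2(2\beta T+1)<1/\eta$, and each step lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$.

Let $\lambda_t=\frac1n\sum_i\sigma(-f_i(U(t)))$. By (4), $\lambda_t=\langle-\nabla\mathcal L(U(t)),Y\rangle$, so
$$\sum_t\lambda_t^2\le C\,\mathcal L(U(0)).\tag{6}$$
Hence every $f_i(U(t))\to\infty$ and the loss tends to zero.

Write $\delta_t=\delta(U(t))$. Whenever all $f_i\ge0$ we have $\delta_t\le2\eta\lambda_t$, so $\sum_t\delta_t^2<\infty$. The iterates diverge and $\nu$ is bounded, so $\sum_t\delta_t=\infty$.

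Fix any $\tau_0\ge1$ and put $\tau_{t+1}=\tau_t+\delta_t$. Let $X(\tau)$ be the piecewise linear curve with $X(\tau_t)=U(t)$. Since $\|\nu-\nabla F\|\le C\delta$ and $\nabla F$ is Lipschitz,
$$X'=\nabla F(X)+\xi,\qquad\|\xi\|\le C\delta_t\text{ on }(\tau_t,\tau_{t+1}),\qquad\int\|\xi\|^2\,d\tau\le C\sum_t\delta_t^3<\infty.\tag{7}$$

**Step 2: The direction converges.** The curve $Z=X/\tau$ is bounded. So is the function $E$ of Lemma 1 with $\Psi=F$. That lemma and (7) give
$$\int\|\nabla F(X)-Z\|^2\,\frac{d\tau}\tau<\infty .$$
Therefore the infimum of $\|\nabla F(X)-Z\|$ over $[\tau,2\tau]$ tends to zero. Since $Z'=(\nabla F(X)-Z+\xi)/\tau$, Cauchy–Schwarz shows that the variation of $Z$ over $[\tau,2\tau]$ also tends to zero.

Each limit point $\bar Z$ of $Z$ is thus a simultaneous limit of $Z$ and $\nabla F(X)$ along some sequence of times. Pass to a subsequence on which $p\to\bar p$ and $q\to\bar q$. Then
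$$\bar Z=\beta\sum_i\bar p_iG_i(\bar q),\qquad\operatorname{supp}\bar p\subseteq\operatorname*{argmin}_ig_i(\bar Z),\qquad\operatorname{supp}\bar q_c\subseteq\operatorname*{argmax}_v(\bar Zh_c)_v.\tag{8}$$
Call a matrix *stationary* if it satisfies (8) for some distributions $\bar p,\bar q_c$. Taking the inner product of (8) with $\bar Z$ gives $\|\bar Z\|^2=\beta\min_ig_i(\bar Z)$.

Suppose stationary matrices $\bar Z_1,\bar Z_2$ have the same argmin and argmax sets. The same computation gives $\langle\bar Z_1,\bar Z_2\rangle=\|\bar Z_1\|^2=\|\bar Z_2\|^2$, so they are equal. Hence there are finitely many stationary matrices. The limit set of a bounded continuous curve is connected, so $Z$ converges to a stationary $\bar Z$. By (4), $\langle\bar Z,Y\rangle=1$, and so $\bar Z\ne0$.

**Step 3: The velocity converges.** Obtain $\tilde F$ from $F$ by restricting the sum over examples, and the sum in each normalizer, to the argmin and argmax sets in (8). Then $\tilde F$ has a bounded Lipschitz gradient and satisfies (5), after enlarging $K$ if needed. Moreover,
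$$\tilde F(U+\gamma\bar Z)=\tilde F(U)+\gamma\|\bar Z\|^2 .$$
Since $X=\tau\bar Z+o(\tau)$, the omitted terms have exponentially small relative weight. So $\nabla F(X)-\nabla\tilde F(X)$ decays exponentially in $\tau$.

Put $R=X-\tau\bar Z$ and $H(\cdot)=\tilde F(\cdot)-\langle\bar Z,\cdot\rangle$. Then $H$ satisfies (5), $\nabla H(R)=\nabla\tilde F(X)-\bar Z$, and
$$R'=\nabla H(R)+\tilde\xi,\qquad I_0:=\int\|\tilde\xi\|^2\,d\tau<\infty .$$
For $b\ge0$, apply Lemma 1 with $\Psi=H$ and time shifted by $b$. The function
$$E_b(\tau)=\frac{H(R(\tau))-K}{\tau+b}-\frac{\|R(\tau)\|^2}{2(\tau+b)^2}$$
satisfies $E_b'\ge-\|\tilde\xi\|^2/(2(\tau+b))$. It tends to zero as $\tau\to\infty$, because $R=o(\tau)$ and $H$ is Lipschitz. Hence $E_b(\tau)\le I_0/(2(\tau+b))$. Multiplying by $\tau+b$ and letting $b\to\infty$ gives
$$H(R(\tau))\le K+I_0/2\qquad\text{for all }\tau.$$
Now $\frac d{d\tau}H(R)\ge\frac12(\|\nabla H(R)\|^2-\|\tilde\xi\|^2)$, so $\nabla H(R)$ is square integrable. It is Lipschitz in $\tau$, so it tends to zero. We conclude that $\nabla F(U(t))\to\bar Z$ and $\nu(U(t))\to\bar Z$.

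For $c\in\mathcal C_i^\pm$ we have
$$(\nabla F)a_{x_i}=\beta p_id_i,\qquad(\nabla F)a_c=\pm\beta p_i(e_{y_c}-q_c).$$
Thus $p\to\bar p$ along the whole sequence, and $q_c\to\bar q_c$ whenever $\bar p_i>0$. The derivatives of $f_i$ depend on $U$ only through $q$. Evaluating them at $\bar q$, we get
$$M(U(t))\to\bar M=\sum_i\bar p_i\big(\nabla^2f_i-\nabla f_i\otimes\nabla f_i\big).$$
The vector $\bar Zh_c$ is constant on the support of $\bar q_c$, so each of these Hessians annihilates $\bar Z$. Also $\langle\nabla f_i,\bar Z\rangle=\|\bar Z\|^2$ when $\bar p_i>0$. Therefore
$$\bar M\bar Z=-\|\bar Z\|^2\bar Z.\tag{9}$$

**Step 4: Shared probability after a rejected prefix is unstable.** Suppose $\bar p_i>0$, $c\in\mathcal C_i^-$, and $0<\bar q_{c,v}<1$ for some token $v$. Moving $U$ along $A=e_va_c^\top+\gamma Y_i$ changes no $f_j$ with $j\ne i$. By (4), we can choose $\gamma$ so that $\langle G_i(\bar q),A\rangle=0$. Then
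$$\langle A,\bar MA\rangle=\bar p_i\,\beta\,\bar q_{c,v}(1-\bar q_{c,v})>0,$$
so $\bar M$ has a positive eigenvalue.

**Step 5: Unstable limits are reached from a null set.** Fix a limit pair $(\bar M,\bar Z)$ in which $\bar M$ has a positive eigenvalue. Let $\kappa$ be the smallest such eigenvalue, and let $P$ be the orthogonal projection onto the sum of the positive eigenspaces. By (9), $P\bar Z=0$.

Recall that $M$ is bounded and that $M$ and $\ln\delta$ are Lipschitz. So there is $r>0$ such that $\|U'-U\|\le r$ implies
$$\delta(U')\le2\delta(U),\qquad\|\delta(U')M(U')-\delta(U)M(U)\|\le\delta(U)\,\kappa/16 .$$
Let $\mathcal N$ be the set of initializations whose iterates all satisfy
$$\|M-\bar M\|<\kappa/16,\qquad\|P\nu\|<\kappa r/32,\qquad\delta\,(\|\bar M\|+\kappa)\le1.\tag{10}$$

Take two points of $\mathcal N$ at distance at most $r/2$, and let $\Delta_t$ be the difference of their iterates. Put $u_t=\|P\Delta_t\|$ and $v_t=\|(I-P)\Delta_t\|$. We claim that $u_0\le v_0$.

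Suppose instead that $u_0>v_0$, and let $\delta_t$ refer to the first trajectory. As long as $\|\Delta_t\|\le r$, integrating the Jacobian gives
$$\Delta_{t+1}=\Delta_t+\delta_t(\bar M+Q_t)\Delta_t,\qquad\|Q_t\|\le\kappa/8 .$$
In particular, $\|\Delta_{t+1}\|\le2\|\Delta_t\|$. If $u_t\ge v_t$, then $\|\Delta_t\|\le2u_t$, and so
$$u_{t+1}\ge\big(1+\tfrac34\kappa\delta_t\big)u_t,\qquad v_{t+1}\le v_t+\tfrac14\kappa\delta_tu_t\le u_{t+1}.$$
Because $\sum_t\delta_t=\infty$, there is a first $t$ with $\|\Delta_t\|>r/2$. At that time $\|\Delta_t\|\le r$ and $u_t>r/4$, so $u_{t+1}-u_t>\frac3{16}\kappa r\delta_t$. But the middle condition in (10) gives $u_{t+1}-u_t\le(\delta_t+2\delta_t)\kappa r/32$. This contradiction proves the claim.

By the claim, $\mathcal N$ lies locally in a Lipschitz graph over the proper subspace $\ker P$, so it is null. Since $\eta\|\nabla^2\mathcal L\|<1$, the map $\Gamma$ is a local diffeomorphism. Hence $\bigcup_t\Gamma^{-t}(\mathcal N)$ is null too.

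The first two conditions in (10) define an open neighborhood of $(\bar M,\bar Z)$ in the space of pairs $(M,\nu)$. Countably many such neighborhoods cover all unstable limit pairs. Since $\delta_t\to0$, every trajectory with an unstable limit eventually enters one of the corresponding sets $\mathcal N$. So these trajectories start in a null set.

**Step 6: Identifying the limit.** Fix an initialization outside this null set. By Step 4, $\bar q_c$ is a point mass whenever $c\in\mathcal C_i^-$ and $\bar p_i>0$. Let $s(c)$ be its atom. For the other $c\in\mathcal C^-$, let $s(c)$ index any largest entry of $\bar Zh_c$. Put
$$W^*=\beta\bar Z/\|\bar Z\|^2,\qquad\alpha_i=\beta^2\bar p_i/\|\bar Z\|^2.$$
Then (8) becomes (2). Also $g_i^s(W^*)=g_i(W^*)\ge1$, with equality when $\alpha_i>0$. Lemma 2 gives $W^*=W^s$, and Step 3 gives the collapse.

By Step 3, $F(U(t+1))-F(U(t))=\delta_t(\|\bar Z\|^2+o(1))$. So the increments of $e^{F(U(t))}$ tend to $\eta\|\bar Z\|^2$, and $F(U(t))/\ln t\to1$. Since $F(U(t))/\tau_t\to\|\bar Z\|^2$, we get $\beta U(t)/\ln t\to W^*$. Consequently, for all $x$ and $y$,
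$$\frac{r_{U(t)}(x,y)}{\ln t}\to\sum_{k=1}^{|y|}\big[(W^*h_{x,y_{<k}})_{y_k}-\Phi(h_{x,y_{<k}})\big].$$

By (2), the entries of $W^*h$ sum to zero, so $\Phi\ge0$. Write $\alpha_c=\alpha_i$ for $c\in\mathcal C_i^\pm$. For a fresh token $v$, row $v$ of $W^*$ is $W^*_v=-\sum_{c\in\mathcal C^+}\alpha_cq_{c,v}h_c$. Thus
$$\|W^*_v\|^2=-\sum_{c\in\mathcal C^+}\alpha_cq_{c,v}\Phi(h_c)\le0 .$$
So $W^*_v=0$, which proves (3). By linear independence, we also obtain
$$\alpha_cq_{c,v}=0\qquad\text{for all }c\in\mathcal C^+\text{ and all fresh }v.\tag{11}$$

**Step 7: The converse.** Let $s$ satisfy the uniqueness condition, and put $\bar Z=\beta W^s/\|W^s\|^2$. By (1) and homogeneity, $\min_ig_i^s(Z)\le\|Z\|/\|W^s\|$ for all $Z$, with equality at $\bar Z$. So $\bar Z$ maximizes the strongly concave function $\beta\min_ig_i^s(Z)-\frac12\|Z\|^2$.

Near $\bar Z$ we have $g_i=g_i^s$. Hence $J(Z):=\beta\min_ig_i(Z)-\frac12\|Z\|^2$ satisfies
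$$J(Z)\le J(\bar Z)-\tfrac12\|Z-\bar Z\|^2$$
on a closed ball around $\bar Z$. Shrink the ball until it contains no stationary matrix other than possibly $\bar Z$.

Take $\tau_0$ large and $\|U(0)-\tau_0\bar Z\|<1$. Then $\mathcal L(U(0))\le(\ln2)/n$, so all $f_i$ stay nonnegative. By (6) and (7), $\int\|\xi\|^2d\tau\le C$. Since $|E(\tau)-J(Z(\tau))|\le C/\tau$, Lemma 1 gives $J(Z(\tau))\ge J(\bar Z)-C/\tau_0$ for all $\tau\ge\tau_0$. For large $\tau_0$, the curve $Z$ therefore never reaches the boundary of the ball. By Step 2 it converges to $\bar Z$, and the time change in Step 6 gives $\beta U(t)/\ln t\to W^s$. ∎

#### A.1.1 Auxiliary Lemmas

**Lemma 1.** *Let $\Psi$ be continuously differentiable with $\langle\nabla\Psi(U),U\rangle\ge\Psi(U)-K$ for all $U$. Let $X$ be a Lipschitz curve with $X'=\nabla\Psi(X)+\xi$. Then, for almost every $\tau>0$ in its domain,*
$$E(\tau):=\frac{\Psi(X)-K}\tau-\frac{\|X\|^2}{2\tau^2}\quad\text{satisfies}\quad E'\ge\frac{\|\nabla\Psi(X)-X/\tau\|^2-\|\xi\|^2}{2\tau}.$$

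*Proof.* Put $\omega=\nabla\Psi(X)-X/\tau$. Differentiating gives
$$E'=\frac{\|\omega\|^2+\langle\omega,\xi\rangle}\tau+\frac{\langle\nabla\Psi(X),X\rangle-\Psi(X)+K}{\tau^2}.$$
The last term is nonnegative, and $\langle\omega,\xi\rangle\ge-\frac12(\|\omega\|^2+\|\xi\|^2)$. ∎

**Lemma 2.** *Let $W$ have the form (2), with $\alpha_i\ge0$ and each $q_c$ supported on the largest entries of $Wh_c$. Suppose $g_i^s(W)\ge1$ for all $i$, with equality when $\alpha_i>0$. Then $W=W^s$.*

*Proof.* Let $G_i$ be the matrix multiplying $\alpha_i$ in (2). For every $W'$ we have $\langle G_i,W'\rangle\ge g_i^s(W')$, with equality at $W'=W$. So every feasible $W'$ satisfies $\langle W,W'\rangle\ge\sum_i\alpha_i=\|W\|^2$, and hence $\|W'\|\ge\|W\|$. ∎

### A.2 Proof of Theorem 2

Here the positive constants $C,C_1,c_1$ depend only on $w_0,w_\pm,w_1$. The Gram matrix of the training contexts has smallest eigenvalue at least $w_1-N\varepsilon$, which is positive for small $\varepsilon_0$. Together with Assumption 3, this gives Assumption 2, so Theorem 1 applies.

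Rescale $W^*$ so that $\max_i\alpha_i=1$; this does not affect rankings. Write (2) as $W^*=\sum_cA_ch_c^\top$, summing over training contexts. Each $A_c\in\mathbb R^{|\mathcal V|}$ has entries in $[-1,1]$ that sum to zero. Let $J^0$, $J^+$ and $J^-$ be the sums of the $A_c$ over the prompts, $\mathcal C^+$ and $\mathcal C^-$, respectively. Define
$$z^\pm=w_0(J^0+J^++J^-)+w_\pm J^\pm,\qquad\Phi^\pm=\max_vz_v^\pm\ge0,\qquad\Delta=\Phi^--\Phi^+.$$

By Definition 1, good and bad evaluation prefixes satisfy $|\Phi(h)-\Phi^+|\le N\varepsilon$ and $|\Phi(h)-\Phi^-|\le N\varepsilon$, respectively. In view of (3), the bound $\Phi\ge0$, and the length condition, it suffices to show that $\Delta>2N\varepsilon$. Definition 1 also gives
$$\|W^*h_c-z^+-w_1A_c\|_\infty\le N\varepsilon\qquad\text{for }c\in\mathcal C^+.\tag{12}$$

Let $O$ be the set of tokens that open chosen training responses. By Assumption 3,
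$$J_v^-\ge0\ \text{ for }v\in O,\qquad J^0_v\le0\ \text{ for }v\notin O.\tag{13}$$
For $c\in\mathcal C^+$ put $m_c=\alpha_c(1-q_{c,y_c})=\|A_c\|_\infty$, and let $m=\sum_{c\in\mathcal C^+}m_c$. Then $\|J^+\|_\infty\le m$.

**The gap is large if $m$ is large.** Let $v$ maximize $z^+$, and take $c\in\mathcal C^+$ with $m_c>0$. By (11), $q_c$ is supported on at most $2N$ tokens. So some $u\ne y_c$ in its support has $A_{c,u}\le-m_c/(2N)$. This $u$ maximizes $W^*h_c$, so (12) gives
$$z_v^++w_1A_{c,v}\le z_u^++w_1A_{c,u}+2N\varepsilon\le z_v^+-\frac{w_1m_c}{2N}+2N\varepsilon .$$
If $m_c=0$, then $A_c=0$. Summing over $c\in\mathcal C^+$ yields
$$J_v^+\le-\frac m{2N}+CN^2\varepsilon .$$
If $v\in O$, then $J_v^-\ge0$. Otherwise, (13) gives $0\le z_v^+\le(w_0+w_+)J_v^++w_0J_v^-$. In both cases $J_v^-\ge-CN^2\varepsilon$. Therefore
$$\Delta\ge z_v^--z_v^+=w_-J_v^--w_+J_v^+\ge\frac{w_+m}{2N}-CN^2\varepsilon.\tag{14}$$

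**The gap is large if $m$ is small.** Suppose $m<1$. Choose $i$ with $\alpha_i=1$ and any $c\in\mathcal C_i^+$, and put $y=y_c$. By Assumption 3, $y\notin O$. Since $m_c<1$, we have $q_{c,y}>0$, so $y$ maximizes $W^*h_c$. By (12),
$$z_y^+\ge\Phi^+-2w_1m-2N\varepsilon .$$
It follows that
$$w_-J_y^-=z_y^--z_y^++w_+J_y^+\le\Delta+C(m+N\varepsilon).$$
Since $J^0_y\le0$, we have $z_y^+\le(w_0+w_+)m+w_0J_y^-$. Combining these three bounds,
$$\Phi^+\le\frac{w_0}{w_-}\Delta+C(m+N\varepsilon).$$
The first token $o$ of $y_i^+$ has $J_o^0\ge1$ and $J_o^-\ge0$. So $\Phi^+\ge z_o^+\ge w_0-(w_0+w_+)m$. Hence, for some $C_1\ge1$,
$$\Delta\ge w_-\big(1-C_1(m+N\varepsilon)\big).\tag{15}$$

**Combining the bounds.** Use (14) if $m\ge1/(2C_1)$, and (15) otherwise. For small enough $\varepsilon_0$, both give $\Delta\ge c_1/N>2N\varepsilon$. So the reward difference of each evaluation pair tends to $+\infty$. There are finitely many pairs, which completes the proof. ∎

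### A.3 Proof of Proposition 1

Let $\rho=-\langle\bar h_+,\bar h_-\rangle\in(0,1]$, and choose an integer $k>2/\rho$. Take distinct tokens $o,o',y,u,s_1,\dots,s_k$. The training set has one example. Its chosen response is $(o,y)$, and its rejected response is $o'$ followed by $k$ copies of $u$.

The prompt has a unit representation $h_x$ orthogonal to everything else. The good prefix has representation $h_0=\bar h_++\zeta_0$, and the bad prefixes have $h_j=\bar h_-+\zeta_j$ for $1\le j\le k$. All the $\zeta_j$ have squared norm $k$. Assign the sink $s_j$ to the $j$th bad prefix. Put $\theta=\rho k/(2k+2)\in(0,\frac12)$ and
$$W=(e_o-e_{o'})h_x^\top+\theta(e_y-e_u)h_0^\top+\sum_{j=1}^k(e_{s_j}-e_u)h_j^\top .$$
Writing $\Sigma=\sum_je_{s_j}$, we compute
$$W\bar h_+=\theta e_y+(\rho k-\theta)e_u-\rho\Sigma,\qquad Wh_0=\tfrac{\rho k}2(e_y+e_u)-\rho\Sigma,$$
$$W\bar h_-=\Sigma-\rho\theta e_y-(k-\rho\theta)e_u,\qquad Wh_j=W\bar h_-+k(e_{s_j}-e_u).$$

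So $W$ has the form (2) with $q=(1-\theta)e_y+\theta e_u$, which is supported on the largest entries of $Wh_0$. Hence $g_1^s(W)=\|W\|^2$, and Lemma 2 gives $W^s=W/\|W\|^2$. Each $s_j$ indexes the unique largest entry of $Wh_j$, so the converse in Theorem 1 applies. Finally,
$$\max_v(W\bar h_+)_v=\rho k-\theta>1=\max_v(W\bar h_-)_v .$$
By (3), the rejected response in each of the stated evaluation pairs eventually receives the larger reward. ∎

### A.4 Proof of Theorem 3

For an evaluation pair, $h_{x,y^+}-h_{x,y^-}$ is symmetrically distributed and independent of $u$. This proves the first claim.

Assumption 2 holds almost surely, so Theorem 1 applies. Let $\Pi_\pm$ be the orthogonal projections onto $S_\pm$. By (2) and the support condition on $q_c$,
$$\|W^*\Pi_+\|^2=\sum_{c\in\mathcal C^+}\alpha_c\langle e_{y_c}-q_c,W^*h_c\rangle\le0 .$$
So $\Phi$ vanishes on $S_+$.

Suppose that $W^*\Pi_-=0$ as well. Then $1\le g_i^s(W^*)=2\alpha_i\|h_{x_i}\|^2$, so every $\alpha_i$ is positive. By (2) and linear independence, $s(c)=y_c$ for all $c\in\mathcal C^-$. Theorem 1 then gives $q_c(U(t))\to e_{y_c}$ for these $c$.

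For large $t$, the token $y_c$ therefore has the largest logit after $c$, and $\langle q_c(U(t))-e_{y_c},U(t)h_c\rangle\le0$. In the notation of Appendix A.1, this gives $\langle\nu(U(t))\Pi_-,U(t)\rangle\le0$, and so
$$\|U(t+1)\Pi_-\|^2\le\|U(t)\Pi_-\|^2+C\delta_t^2 .$$
Since $\sum_t\delta_t^2<\infty$, the logits after rejected prefixes stay bounded. This contradicts $q_c(U(t))\to e_{y_c}$. Hence $W^*\Pi_-\ne0$.

There are finitely many matrices $W^s$, and they depend only on the training set. So, almost surely, the representation $h$ of every bad evaluation prefix satisfies $W^sh\ne0$ for every $s$ with $W^s\Pi_-\ne0$. The entries of $W^*h$ sum to zero, so $\Phi(h)>0$. Each rejected evaluation response has at least one bad prefix, and (3) completes the proof. ∎
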